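# An Elementary Convergence Proof for Exp3 in Stochastic Discrete Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chang, Hu, Fu, and Marcus that the Exp3 algorithm solves a stochastic discrete optimization problem whenever its parameter satisfies $\gamma(T)\to0$ and $\gamma(T)T\to\infty$. With probability one, the returned value tends to the optimal value and the returned distribution concentrates on the optimal solutions. The proof follows one quantity, the share of weight held by nonoptimal solutions. It needs no regret bound, and its only concentration tool is the Azuma–Hoeffding inequality. It also yields convergence of the returned value itself, in addition to its expectation. Finally, we show that when optimal solutions are tied, the theorem must be read as convergence to the set of optimal distributions, because a single limit need not exist.

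**Index Terms:** Stochastic optimization, multi-armed bandit, Exp3, martingale, almost sure convergence

## I. INTRODUCTION

Consider maximizing $m_s:=E[F(s,w)]$ over a finite set $S$, where $F$ takes values in $[0,1]$ and the law $\mathcal P$ of $w$ is accessible through i.i.d. samples $w_1,w_2,\dots$. Let $F^*$ be the maximum and $S^*$ the set of maximizers.

Chang *et al.* [4] approach this problem by running the Exp3 algorithm of Auer *et al.* [1] for $T$ iterations with exploration parameter $\gamma(T)$. Their main result [4, Theorem 2.1] assumes that $\gamma(T)$ decreases to zero and $\gamma(T)T\to\infty$. It asserts that, with probability one (w.p. 1), the expected output given the data converges to $F^*$, and the final sampling distribution $P(T)$ converges to a distribution supported on $S^*$.

The argument in [4] combines the regret bound of [1], an inequality from the proof of that bound, and consistency of the sample average approximation. Both of its parts also use the claim that $\{P(T)\}$ is a Cauchy sequence, which is inferred from $p_s(T)/p_s(T+1)\to1$. That inference is not valid, as the sequence $\frac12+\frac14\sin\ln T$ shows.

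In this paper, we bypass all of these steps by showing directly that the nonoptimal solutions lose their share of the weight. If $\gamma$ is large, the log-weights stay close to their means. If $\gamma$ is small, the share moves in small steps and contracts on average. Both parts of the theorem then follow in a few lines.

We cover every schedule allowed in [4], and we allow ties. The one assertion we do not prove is that $P(T)$ has a *single* limit when $|S^*|>1$, and we show that this assertion is false.

Section II contains the complete proof and its relation to earlier work. Section III, on which the proof does not depend, gives the counterexample. Section IV concludes.

## II. CONVERGENCE OF EXP3 FOR STOCHASTIC OPTIMIZATION

### A. Background

Write $K=|S|$ and $\eta=\gamma/K$. Figure 1 states the algorithm.

> **Input:** horizon $T$, parameter $\gamma\in(0,1)$, data $w_1,\dots,w_T$.
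>
> **Initialization:** $\mu_s(1)=1$ for all $s\in S$.
>
> **For each** $k=1,\dots,T$:
> - Set $q_s(k)=\mu_s(k)/\sum_{a\in S}\mu_a(k)$ and $p_s(k)=(1-\gamma)q_s(k)+\eta$.
> - Draw $s_k$ from $P(k)=(p_s(k))_{s\in S}$.
> - Set $X_k(s)=\eta F(s,w_k)\mathbf 1\{s=s_k\}/p_s(k)$ and $\mu_s(k+1)=\mu_s(k)e^{X_k(s)}$.
>
> **Output:** $\hat F^T=\frac1T\sum_{k=1}^TF(s_k,w_k)$ and $P(T)$.

Fig. 1. Exp3 with horizon $T$

Each horizon $T$ has its own run, and we suppress the dependence on $T$. The random numbers that drive the draws are independent of the data, and independent of each other within a run. Different runs may share them in any way. We write $E_{\mathrm{Exp3}}$ for expectation over these random numbers with the data held fixed.

Within a run, $E_k$ denotes conditional expectation given $(s_j,w_j)_{j<k}$. Given this history, $s_k$ and $w_k$ are independent with laws $P(k)$ and $\mathcal P$. Since also $p_s(k)\ge\eta$,

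$$0\le X_k(s)\le1,\qquad E_k[X_k(s)]=\eta m_s. \tag{1}$$

We use the Azuma–Hoeffding inequality [2], [8]: if $N$ is a finite sum of martingale differences bounded in absolute value by constants $c_j$, then $\Pr(|N|\ge\epsilon)\le2\exp\big(-\epsilon^2/(2\sum_jc_j^2)\big)$ for every $\epsilon>0$.

### B. Analysis of Exp3

The first lemma disposes of every noise term that we will meet.

**Lemma 2.1:** Fix $C>0$. For each $T$, let each of $N_1,\dots,N_T$ be a sum as above with $\sum_jc_j^2\le CT^{-1/3}$. Then $\max_{k\le T}|N_k|\to0$ w.p. 1 as $T\to\infty$.

*Proof:* For every $\epsilon>0$, we have $\Pr(\max_k|N_k|\ge\epsilon)\le2T\exp(-\epsilon^2T^{1/3}/(2C))$. This is summable in $T$, so the first Borel–Cantelli lemma applies. ∎

The second lemma describes one iteration.

**Lemma 2.2:** Let $\gamma\le1/2$, $B\subseteq S$, and $u_k=\sum_{s\in B}q_s(k)$. Then $|u_{k+1}-u_k|\le4\eta$ and

$$\Big|E_k[u_{k+1}]-u_k-\eta\sum_{s\in S}(\mathbf 1_B(s)-u_k)\,q_s(k)\,m_s\Big|\le8\eta\gamma. \tag{2}$$

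*Proof:* Put $q=q_{s_k}(k)$ and $x=X_k(s_k)\in[0,1]$. Since $p_{s_k}(k)\ge q/2$, we have $qx\le2\eta$. The update multiplies the total weight by $1+\delta$, where $\delta=q(e^x-1)$, so

$$u_{k+1}-u_k=(\mathbf 1_B(s_k)-u_k)\frac{\delta}{1+\delta}. \tag{3}$$

From $x\le e^x-1\le x+x^2$ we get $\delta\le2qx\le4\eta$, which proves the first claim. Using also $\delta-\delta^2\le\delta/(1+\delta)\le\delta$, we get

$$\Big|\frac{\delta}{1+\delta}-qx\Big|\le4qx^2\le8\eta x.$$

Replace $\delta/(1+\delta)$ by $qx$ in (3) and apply $E_k$. By (1), this gives $\eta$ times the sum in (2), and the error is at most $8\eta E_k[x]=8\eta^2\sum_sm_s\le8\eta\gamma$. ∎

**Theorem 2.1:** Run Exp3 with horizon $T$ and $\gamma=\gamma(T)\in(0,1)$, where $\gamma(T)\to0$ and $\gamma(T)T\to\infty$. Then w.p. 1, as $T\to\infty$:

1. $\hat F^T\to F^*$ and $E_{\mathrm{Exp3}}[\hat F^T]\to F^*$.
2. $\sum_{s\notin S^*}p_s(T)\to0$. Equivalently, $P(T)$ converges to the set of distributions supported on $S^*$. If the optimal solution is unique, $P(T)$ converges to the point mass on it.

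*Proof:* Let $u_k=\sum_{s\notin S^*}q_s(k)$. We first show that for every $\epsilon\in(0,1)$,

$$\max_{\epsilon T<k\le T}u_k\to0\quad\text{w.p. 1}. \tag{4}$$

This is trivial if $S^*=S$. Otherwise, let $\Delta=F^*-\max_{s\notin S^*}m_s>0$, and take $T$ large enough that $\gamma\le1/2$. We divide the horizons into two classes and prove (4) along each. All $o(\cdot)$ terms hold w.p. 1, uniformly in $k\le T$.

*Horizons with $\eta\ge T^{-1/3}$.* For each $s$, apply Lemma 2.1 to $N_k=(\eta T)^{-1}\sum_{j<k}(X_j(s)-\eta m_s)$. By (1), we may take $\sum_jc_j^2\le1/(\eta^2T)\le T^{-1/3}$. Hence $\ln\mu_s(k)=\eta(k-1)m_s+o(\eta T)$. Comparing each nonoptimal weight with one optimal weight gives

$$u_k\le K\exp\big(-\eta(k-1)\Delta+o(\eta T)\big).$$

Since $\eta T\to\infty$, (4) follows.

*Horizons with $\eta<T^{-1/3}$.* Take $B=S\setminus S^*$ in Lemma 2.2. The sum in (2) is at most

$$(1-u_k)u_k(F^*-\Delta)-u_k(1-u_k)F^*=-\Delta u_k(1-u_k).$$

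Set $c=\Delta/(2K)$, $\rho=1-c\eta$, and $\xi_k=u_{k+1}-E_k[u_{k+1}]$. Then $|\xi_k|\le8\eta$ always, and

$$u_{k+1}\le\rho u_k+8\eta\gamma+\xi_k\qquad\text{whenever }u_k\le1-\tfrac1{2K}. \tag{5}$$

Lemma 2.1 applies to $N_k=\sum_{j<k}\rho^{k-1-j}\xi_j$, because $\sum_jc_j^2\le64\eta^2/(1-\rho)=64\eta/c$. So w.p. 1, $8\gamma/c+\max_k|N_k|\le1/(2K)$ for all large $T$. For such $T$, we claim that

$$u_k\le\rho^{k-1}u_1+8\gamma/c+N_k,\qquad k=1,\dots,T. \tag{6}$$

This is clear for $k=1$. If it holds at $k$, then $u_1\le1-1/K$ gives $u_k\le1-1/(2K)$, and substituting (6) into (5) gives (6) at $k+1$. Thus $u_k\le e^{-c\eta(k-1)}+o(1)$, and (4) again follows from $\eta T\to\infty$.

*Conclusion.* Since $\sum_{s\notin S^*}p_s(k)\le u_k+\gamma$, taking $k=T$ in (4) proves part 2. The same inequality shows that $E_k[F(s_k,w_k)]=\sum_sp_s(k)m_s$ is within $u_k+\gamma$ of $F^*$. Therefore

$$|\hat F^T-F^*|\le\gamma+\frac1T\sum_{k=1}^Tu_k+\Big|\frac1T\sum_{k=1}^T\big(F(s_k,w_k)-E_k[F(s_k,w_k)]\big)\Big|.$$

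By (4), the middle term is at most $\epsilon+o(1)$ for every rational $\epsilon\in(0,1)$. The last term tends to zero by Lemma 2.1, with $\sum_jc_j^2=1/T$. Hence $\hat F^T\to F^*$ w.p. 1. By Fubini's theorem, for almost every data sequence this convergence holds for almost all draws. Bounded convergence then gives $E_{\mathrm{Exp3}}[\hat F^T]\to F^*$. ∎

### C. Related work

The techniques in each half of the proof of (4) have precedents.

The first half is essentially the argument by which Braverman *et al.* [3, Theorem D.3] show that Exp3 is "mean-based": they apply Azuma's inequality to the importance-weighted reward sums. Durmann and Kleber [5] extend it to unknown horizons, for exploration rates of larger order than $\sqrt{(\ln t)/t}$. Used alone, that argument misses even the example $\gamma(T)=T^{-1/2}$ of [4]. Exp3 under i.i.d. rewards was analyzed earlier by Seldin *et al.* [12].

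The drift in (2) is that of the replicator dynamics. This connection was used by Kleinberg *et al.* [10] for multiplicative weights and by Tekin and Liu [13] for Exp3. Héliou *et al.* [9] prove almost sure convergence of exponential weights with bandit feedback in potential games, along a single run with suitably decreasing exploration. Unrolling a contraction into a weighted martingale, as in (6), is standard in stochastic approximation. Lamberton and Pagès [11] use such martingales for a different bandit algorithm.

Our contribution is the observation that these two elementary arguments have complementary noise levels, $1/(\eta^2T)$ and $\eta$. The smaller of the two never exceeds $T^{-1/3}$. Together they give summable error probabilities for every admissible schedule, however slowly $\gamma(T)\to0$ or $\gamma(T)T\to\infty$. We know of no other complete proof for this whole range.

## III. TIED OPTIMAL SOLUTIONS

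Ties are known to destabilize bandit algorithms. For example, Halder *et al.* [7] show that the time-averaged sampling distribution fails a stability condition for every algorithm with $O(\sqrt T)$ regret. The following example concerns $P(T)$ itself. It shows that part 2 of Theorem 2.1 cannot be strengthened to convergence to one distribution, even a random one.

**Proposition 3.1:** Let $S=\{1,2\}$, $F\equiv1$, and $\gamma(T)=T^{-1/2+(\sin\ln\ln T)/10}$ for $T\ge2$. Then $\gamma(T)\in(0,1)$ decreases to zero and $\gamma(T)T\to\infty$, but $P(T)$ does not converge, even in law.

*Proof:* We have $T^{-0.6}\le\gamma(T)\le T^{-0.4}$, and the derivative of $\ln\gamma$ with respect to $\ln T$ is at most $-1/2+2/10<0$. This verifies the conditions on $\gamma$.

Take $T$ large, and set $y_k=q_1(k)-1/2$, $d_k=y_{k+1}-y_k$, and $v_k=E[y_k^2]$. Then $v_1=0$ and

$$v_{k+1}-v_k=E\big[2y_kE_k[d_k]+E_k[d_k^2]\big]. \tag{7}$$

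For $B=\{1\}$, the sum in (2) vanishes. Since $\gamma=2\eta$, Lemma 2.2 gives $|d_k|\le4\eta$ and $|E_k[d_k]|\le16\eta^2$. Hence

$$v_T\le32\eta^2T. \tag{8}$$

For a lower bound, let $a$ be a solution with $q_a(k)\ge1/2$, so that $1/2\le p_a(k)\le q_a(k)$. If $a$ is drawn, then $\delta\ge\eta$ in (3), and $|d_k|\ge(1/2-|y_k|)\eta/2$. Thus

$$E_k[d_k^2]\ge\frac{\eta^2}{8}\Big(\frac12-|y_k|\Big)^2\ge\eta^2\Big(\frac1{32}-|y_k|\Big).$$

Let $C=16\cdot33^2$, so that $33|y|\le1/64+Cy^2$ for all $y$. Then (7) gives

$$v_{k+1}-v_k\ge\eta^2\Big(\frac1{32}-33E|y_k|\Big)\ge\eta^2\Big(\frac1{64}-Cv_k\Big).$$

Once $C\eta^2\le1$, iteration yields

$$v_T\ge\frac{1-(1-C\eta^2)^{T-1}}{64C}. \tag{9}$$

Now $4\eta^2T=T^{(\sin\ln\ln T)/5}$ tends to $0$ along one subsequence and to $\infty$ along another. By (8) and (9), $\liminf v_T=0<\limsup v_T$. Since $|p_1(T)-q_1(T)|\le\gamma\to0$, convergence of $P(T)$ in law would force $v_T$ to converge, a contradiction. ∎

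## IV. CONCLUDING REMARKS

As in the statement of [4, Theorem 2.1], we held $\gamma$ fixed within each run. If a single run instead uses $\eta_k=\gamma(k)/K$ at iteration $k$, no case distinction is needed. Let $\Gamma_k=\sum_{j\le k}\eta_j$, which tends to infinity. By (1), $X_k(s)$ has conditional variance at most $\eta_k$, and $\sum_k\eta_k/\Gamma_k^2<\infty$. Convergence of $L^2$-bounded martingales and Kronecker's lemma [6] give $\ln\mu_s(k+1)/\Gamma_k\to m_s$ w.p. 1. Hence $u_k\to0$, and the concluding step in the proof of Theorem 2.1 applies with $\gamma(k)$ in place of $\gamma$.

We have not treated the recursive extensions in [4] to Markov decision processes and Markov games.

## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[2] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, pp. 357–367, 1967.

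[3] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a no-regret buyer," in *Proc. ACM Conf. on Economics and Computation*, 2018. Full version: arXiv:1711.09176.

[4] H. S. Chang, J. Hu, M. C. Fu, and S. I. Marcus, "Nonstochastic multi-armed bandit approach to stochastic discrete optimization," manuscript.

[5] J. Durmann and A. Kleber, "Mean-based algorithms: A lower bound and regret," arXiv:2606.04931, 2026.

[6] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[7] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru, "Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem," arXiv:2603.10184, 2026.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[9] A. Héliou, J. Cohen, and P. Mertikopoulos, "Learning with bandit feedback in potential games," in *Advances in Neural Information Processing Systems 30*, 2017, pp. 6369–6378.

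[10] R. Kleinberg, G. Piliouras, and É. Tardos, "Multiplicative updates outperform generic no-regret learning in congestion games," in *Proc. 41st ACM Symp. on Theory of Computing*, 2009.

[11] D. Lamberton and G. Pagès, "A penalized bandit algorithm," arXiv:math/0510384, 2005.

[12] Y. Seldin, C. Szepesvári, P. Auer, and Y. Abbasi-Yadkori, "Evaluation and analysis of the performance of the EXP3 algorithm in stochastic environments," in *Proc. 10th European Workshop on Reinforcement Learning*, PMLR vol. 24, 2013, pp. 103–116.

[13] C. Tekin and M. Liu, "Performance and convergence of multi-user online learning," arXiv:1107.4153, 2011.
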